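# Sharp A Priori Bounds for the Approximate Parameterization of the Intersection of Two Quadrics

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a fixed segment of the intersection curve of two real quadrics, where the curve is assumed to be nonsingular in complex projective space. For large $n$, we determine the least Hausdorff distance between the segment and a rational curve of degree $n$, up to factors which stay bounded as $n$ grows. The answer is an explicit expression in the periods of the curve, the length of the segment and the position of its midpoint. The position alone can change the error by a factor which is exponential in $n$.

The optimal order is attained by curves which satisfy $G^1$ boundary conditions and lie exactly on any prescribed ruled quadric through the intersection curve.

## 1 Introduction

Two quadrics generally intersect in an elliptic curve. Exact parameterizations of this curve involve a square root [WJG02, DLLP08], so a rational Bézier representation has to be approximate. Several algorithms produce such approximations and control their error [BX94, CJGL12, RSS11]. For fixed degree and shrinking segments, approximation orders are studied in geometric Hermite interpolation [BHS87, HK95]. For a fixed analytic segment and growing degree, classical polynomial approximation gives geometric convergence [Wal69].

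Jüttler and Chalmovianský [JC07] fix the degree and one end point, and they move the other end point along the curve until the error becomes too large. They certify the result afterwards, and they list a priori bounds as an open problem. Their method suggests two questions. *By what law does the smallest possible error depend on the segment? And does this error increase if the approximating curve has to stay on one of the two surfaces?*

The present paper answers the first question for nonsingular intersections of two quadrics, up to bounded factors as $n\to\infty$. The logarithm of the error consists of a quadratic term in $n$, which depends only on the curve, a linear term, which depends on the segment, and a bounded remainder. The linear term may contain a sawtooth function of the position. The answer to the second question is negative for ruled quadrics, again up to a bounded factor, while it can be positive for a sphere. We know of no published matching bounds for this problem.

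Several known ideas enter the proofs. The lower bound uses the length–area method of Ahlfors [Ahl35, Duv17]. The construction perturbs the rational functions of Zolotarev [Akh90]. It produces curves of degree $n$ through $2n$ points of the quartic; Kollár [Kol15] used the fact that such curves lie on quadrics of the pencil for enumerative purposes. The shape of the extremal curves was suggested by the tropical picture of rational curves relative to an elliptic curve in [Bou22, Grä22], but no result of these papers is used.

Section 2 states the result. The lower bound is proved in Section 3, and the approximating curves are constructed in Section 4. Section 5 lists some open problems.

## 2 Preliminaries

We formulate the problem and its solution, and we introduce a normalized parameter.

### 2.1 The approximation problem

Let $f,g$ be real quadratic polynomials; the same letters denote their homogeneous forms. We assume that the two quadrics meet transversally everywhere in $\mathbb P^3(\mathbb C)$. Their intersection $C$ is then an elliptic quartic. A real quadric of the pencil spanned by $f$ and $g$ is called *ruled* if it contains a real line. This includes cones and cylinders. Every real secant of $C$ lies on such a quadric.

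A *segment* is a compact simple arc $\Gamma\subset C\cap\mathbb R^3$ with end points $\mathbf p\ne\mathbf q$. A *rational curve of degree $n$* is a map $\mathbf x=(x_1,x_2,x_3)/x_4$, where the $x_i$ are real polynomials of degree at most $n$ and $x_4$ has no zero in $I=[0,1]$. Its error $\operatorname{err}(\mathbf x)$ is the Hausdorff distance between $\mathbf x(I)$ and $\Gamma$. The *$G^1$ boundary conditions* require that $\mathbf x(0)=\mathbf p$, $\mathbf x(1)=\mathbf q$, and that $\mathbf x'(0),\mathbf x'(1)$ are positive multiples of the oriented tangents of $\Gamma$.

By adjunction, $\nabla f\times\nabla g$ extends to a holomorphic vector field on $C$ without zeros. Hence the solution of
$$P'(u)=(\nabla f\times\nabla g)(P(u)),\qquad P(0)=\mathbf p,$$
is a covering $P:\mathbb C\to C$. Its period lattice $\Lambda$ is invariant under conjugation. After exchanging $f$ and $g$ if necessary, $\Gamma=P([0,s])$. We call $s$ the length of the segment.

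Let $A$ be the area of $\mathbb C/\Lambda$, and let $\gamma_1=\omega_1$ and $\gamma_2=i\omega_2$ be the least periods on the positive real and imaginary axes. Thus $0<s<\omega_1$. Let $P(u_*)$ be a *stall point*, i.e., a point where the osculating plane has contact of order four. The parameters of the stall points form a coset of $\frac14\Lambda$.

### 2.2 The error law

For $j=1,2$ we put
$$\delta_j=\operatorname{dist}\Big(\frac n2-\frac4A\operatorname{Im}\big((\tfrac s2-u_*)\bar\gamma_j\big),\ \mathbb Z\Big),\qquad \varrho_1=\sin\frac{\pi s}{2\omega_1},\qquad \varrho_2=\sinh\frac{\pi s}{2\omega_2},$$
and
$$E_j(n)=\varrho_j^{\,2n}\exp\Big(-\frac{\pi A}{8\omega_j^2}\,(n-2\delta_j)^2\Big),\qquad E(n)=\min\{E_1(n),E_2(n)\}.\tag{1}$$
The numbers $\delta_j$ do not depend on the choice of $u_*$. Since $\bar u_*$ is another admissible choice, $\delta_1\in\{0,\frac12\}$.

**Theorem 1** *Let $\Gamma$ be a segment of the nonsingular curve $C$, and let $S$ be a ruled quadric of the pencil. There are positive constants $c_1,c_2,n_0$, depending on $f,g,\Gamma,S$, such that the following holds for $n\ge n_0$.*

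1. *Every rational curve of degree $n$ satisfies $\operatorname{err}(\mathbf x)\ge c_1E(n)$.*
2. *There is a rational curve of degree $n$ which lies on $S$, satisfies the $G^1$ boundary conditions, and has $\operatorname{err}(\mathbf x)\le c_2E(n)$.*

*Remark 1* If $\omega_1\neq\omega_2$, the shorter period gives the minimum in (1) for large $n$. For $\omega_2<\omega_1$, the logarithm of the least error is
$$-\frac{\pi A}{8\omega_2^2}\,n^2+\Big(2\log\sinh\frac{\pi s}{2\omega_2}+\frac{\pi A}{2\omega_2^2}\,\delta_2\Big)n+O(1).$$
As the end point $\mathbf q$ moves, the bracket has the derivative $\frac{\pi}{\omega_2}(\coth\frac{\pi s}{2\omega_2}\pm1)$, with alternating signs. Thus phases of fast and slow growth of the error alternate.

*Example 1* The cylinder $x^2+y^2=1.44$ and the sphere $(x-1)^2+y^2+z^2=4$ are used in [JC07]. After rescaling and shifting $u$, which does not affect (1), their intersection is
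$$\big(1.2\,(1-2m\operatorname{sn}^2u),\ \ 2.4\sqrt m\,\operatorname{sn}u\operatorname{dn}u,\ \ \sqrt{3.96}\,\operatorname{cn}u\big),$$
where the squared modulus is $m=0.825$. We have $\omega_1=4K$, $\omega_2=4K'$ and $A=8KK'$, with $K\approx2.318$ and $K'\approx1.647$. The quadratic term is about $-0.276\,n^2$. The point $u=0$ is a stall point, and a segment with midpoint $u$ has $\delta_2=\operatorname{dist}(n/2-2u/K,\mathbb Z)$.

Moving the midpoint from $0$ to $K/4$, with $s$ fixed, multiplies the least error by about $1.74^n$ for even $n$, and divides it by this amount for odd $n$. The optimal order is always attained on the cylinder. On the sphere, real rational curves have even reduced degree. For odd $n$ and midpoint $K/4$, they therefore lose an exponential factor.

### 2.3 A normalized parameter

Fix $j$, and write $\ell=2\pi A/\omega_j^2$, $\varrho=\varrho_j$, $\delta=\delta_j$. We use the parameter $z=\pm2\pi(u-u_*)/\gamma_j$ and keep the names $P$ and $\Lambda$. We call $y=\operatorname{Im}z$ the *height*. Now $\Lambda=2\pi\mathbb Z+\lambda\mathbb Z$ with $\operatorname{Im}\lambda=\ell$, and $\Gamma$ is the image of
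$$\Sigma=z_0+[-\theta/2,\theta/2],\qquad\theta=2\pi s/\gamma_j .$$
This line segment is horizontal for $j=1$ and vertical for $j=2$. The reflection $\kappa$ in its line satisfies $P(\kappa z)=\overline{P(z)}$. With $y_0=\operatorname{Im}z_0$,
$$\varrho=|\sin\tfrac\theta4|,\qquad\delta=\operatorname{dist}\big(\tfrac n2-\tfrac{4y_0}\ell,\mathbb Z\big),\qquad-\log E_j=\tfrac\ell4\big(\tfrac n2-\delta\big)^2-2n\log\varrho.\tag{2}$$

Since $P(0)$, counted four times, is a plane section, we have $P=[\Theta]$, where $\Theta:\mathbb C\to\mathbb C^4\setminus\{0\}$ has the multipliers of the fourth power of the odd Jacobi theta function:
$$\Theta(z+2\pi)=\Theta(z),\qquad\Theta(z+\lambda)=e^{-2i\lambda-4iz}\,\Theta(z).\tag{3}$$
In particular, $\|\Theta\|e^{-2y^2/\ell}$ is $\Lambda$-periodic.

From now on $n$ is large. The constants in $O(\cdot)$, $\lesssim$, $\asymp$, and the positive constants denoted by $c$, do not depend on $n$ or on the approximating curve.

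## 3 Lower bound

We first show that a nearly optimal curve follows $C$ along a long piece of the cylinder $\mathbb C/2\pi\mathbb Z$. Then we compare the areas which are available at its two ends.

### 3.1 An adapted distance function

We normalize $dd^c$ so that the Fubini–Study form $\Omega_0=dd^c\log\|X\|$ gives area one to a line. The next lemma is an instance of a standard extension argument, cf. [CGZ13].

**Lemma 1** *There is a smooth, conjugation-invariant function $\varphi$ on $\mathbb P^3$ such that, with $|X|_*=\|X\|e^{\varphi}$, the form $\Omega=dd^c\log|X|_*$ is a Kähler form which is flat on $C$.*

*Proof* Extend $2y^2/\ell-\log\|\Theta\|$ from $C$ to a smooth function $\varphi_0$, and put
$$h_0=\tfrac12\log(|f|^2+|g|^2)-2\log\|X\|.$$
By transversality, $\Omega_0+dd^c(\varphi_0+Be^{2h_0})$ is positive near $C$ for large $B$. Moreover $\Omega_0+dd^ch_0/4\ge\Omega_0/2$. In a neighborhood of $C$, take the regularized maximum of $\varphi_0+Be^{2h_0}$ and $h_0/4+B'$. The first function dominates near $C$. For large $B'$ the second one dominates near the boundary, and we use it outside. Finally, average with the conjugate function. $\square$

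The function $\log|\Theta|_*-2y^2/\ell$ is periodic and has constant Laplacian, so it is constant. We measure lengths in the Kähler metric, scaled to be $|dz|$ on $C$. Its area form is $\frac{\pi\ell}2\Omega$.

Put $h=h_0-2\varphi$, so that $e^h\asymp\operatorname{dist}(\cdot,C)$. For a large constant $T_0$, the closest point projection $\Pi$ onto $C$ is smooth on $\{h\le-T_0\}$. On $C$ its differential is an orthogonal, complex linear projection. Therefore
$$\|d\Pi\|\le1+O(e^h),\qquad\|\bar\partial\Pi\|=O(e^h).\tag{4}$$

After an arbitrarily small perturbation, we may assume that $\mathbf x$ has degree exactly $n$ as a map $\mathbb P^1\to\mathbb P^3$. We write $h$ for $h\circ\mathbf x$. The measure $\mu=\mathbf x^*\Omega$ has mass $n$, and
$$\Delta h\ge-4\pi\mu.\tag{5}$$
Where $h\le-T_0$, the equation $P(v)=\Pi(\mathbf x)$ defines a multivalued function $v$ with periods in $\Lambda$.

A real algebraic curve of degree $d$ in the parameter plane has an $\mathbf x$-image of length $O(nd)$, cf. [Spi91]. Indeed, the real coordinates of the matrix $\mathbf x\mathbf x^*/\|\mathbf x\|^2$, formed in homogeneous coordinates, are bounded. By Bézout's theorem, they take almost every value at most $2nd$ times on that curve.

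### 3.2 Level curves

Let $Q\subset\mathbb P^1$ be a continuum on which $h\le-T_1$. For $T_0\le T<T_1$, let $U_T$ be the component of $\{h<-T\}$ containing $Q$. It is not the whole sphere, since otherwise $\mathbf x$ would be homotopic to a map into $C$, hence null-homotopic. For regular values, and so for almost all $T$, it is bounded by finitely many smooth Jordan curves.

**Lemma 2** *Let $D$ be a component of $\mathbb P^1\setminus Q$, and let $L(T)$ be the length of $\mathbf x(D\cap\partial U_T)$. Then*
$$\int_{T_0}^{T_1}L(T)^2\,dT\le\pi^2\ell\,\mu(D)^2 .$$

*Proof* Put $m(T)=\mu(D\setminus U_T)$. Integrating (5) over $D\setminus U_T$ gives
$$\int_{D\cap\partial U_T}|\nabla h|\le4\pi m(T).$$
The Cauchy–Schwarz inequality and the coarea formula yield $L^2\le4\pi m\cdot\frac{\pi\ell}2m'$ almost everywhere. Since $m$ is nondecreasing, integration proves the claim. $\square$

In the same way, the integral of $|\nabla h|$ over any regular level set is at most $4\pi n$.

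**Lemma 3** *Let $T$ be regular, and let $t$ be a Möbius coordinate with $\infty\notin\overline{U_T}$. Suppose that $F_0=v$ is single-valued on $U_T$, or that $0\notin\overline{U_T}$ and $F_0=v+i\log t$ is single-valued there. For $T+n\le T'<T_1$, the oscillation of $F_0$ on $U_{T'}$ is*
$$O\big(n^3(e^{-T}+e^{-(T'-T)/2n})\big).$$

*Proof* By (4), $|\bar\partial F_0|\lesssim e^{-T}|\mathbf x'|$ on $U_T$. We estimate the Cauchy transform of this function in polar coordinates about the point of evaluation. The image of each ray has length $O(n)$, so the transform is $O(ne^{-T})$. Subtracting it from $F_0$ gives a holomorphic function $F$ on $U_T$.

Since $h-h_0$ is bounded, there are $T_2=T+O(1)$ and a component $V$ of a regular sublevel set of $h_0\circ\mathbf x$ with $U_{T_2}\subset V$ and $\overline V\subset U_T$. The boundary of $V$ lies on a real algebraic curve of degree at most $4n$. Two points of $V$ can be joined by a simple path in $\overline V$ consisting of parts of a straight line and of $\partial V$. Along it, $v$ varies by $O(n^2)$ and $\arg t$ by $O(n)$. Hence $\operatorname{Re}F$ has oscillation $O(n^2)$ on $U_{T_2}$.

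Put $a(\tau)=\int_{U_\tau}|F'|^2$. The cutoff function $\min(1,-h-T_2)$ on $U_{T_2}$ has Dirichlet integral at most $4\pi n$. Caccioppoli's inequality for $\operatorname{Re}F$ therefore gives $a(T_2+1)\lesssim n^5$.

Let $L_F(\tau)$ be the length of $F(\partial U_\tau)$. By the isoperimetric inequality for each boundary curve, and by Cauchy–Schwarz as before,
$$4\pi a\le L_F^2\le-4\pi n\,a' .$$
Thus $a(T'-1)\lesssim n^5e^{-(T'-T)/n}$, and some $\tau\in[T'-1,T']$ satisfies $L_F(\tau)^2\lesssim n^6e^{-(T'-T)/n}$. The bounded connected set $F(U_\tau)$ has its boundary in $F(\partial U_\tau)$, so its diameter is at most $L_F(\tau)$. $\square$

### 3.3 The shape of a nearly optimal curve

To prove part 1 of Theorem 1, we may assume $\operatorname{err}(\mathbf x)\le E(n)$. Choose $j$ with $\omega_j$ minimal, and take $Q=I$ and $T_1=-\max_Ih$. Then
$$T_1\ge-\log\operatorname{err}(\mathbf x)-O(1)\ge\ell n^2/16-O(n).\tag{6}$$
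It suffices to show $T_1\le-\log E_j+O(1)$. If $\omega_1=\omega_2$, the next lemma decides which $j$ is used.

**Lemma 4** *For some $j$ with $\omega_j$ minimal, the parameter sphere minus two points can be identified conformally with $\mathbb C/2\pi\mathbb Z$ so that $v=z+O(e^{-cn})$ on $U_{3T_1/4}$, and so that $I$ has Hausdorff distance $O(e^{-cn})$ from $\Sigma$.*

*Proof* Call a boundary curve of $U_T$ *essential* if $v$ has a nonzero period along it. Let $T\in[n,T_1-n^{3/2}]$ be regular. Without essential curves, $v$ would be single-valued, and Lemma 3 would make it almost constant on $I$. This is impossible. The periods add up to zero, so there are at least two essential curves.

The domain $U_T$ is invariant under conjugation. If there are exactly two essential curves, their periods are therefore real or purely imaginary in the $u$-plane. In that plane, every nonzero period has modulus at least $\min(\omega_1,\omega_2)/\sqrt2$, because twice its real part and twice its imaginary part are periods. Three such periods have total modulus at least $3\min(\omega_1,\omega_2)/\sqrt2$.

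Call $T$ *good* if there are exactly two essential curves, with periods $\pm\gamma_j$ for an index with $\omega_j$ minimal. By (4), we have $L(T)\ge4\pi(1-O(e^{-n}))$ for good $T$, and $L(T)\ge4\pi+c$ otherwise. Lemma 2 and (6) show that the levels in our range which are not good have measure $O(n^{3/2})$.

Choose a good $T\in[T_1/4,T_1/2]$, and place $t=0$ and $t=\infty$ inside the two discs cut off by the essential curves. For the appropriate order of these points, $v+i\log t$ is single-valued on $U_T$. Lemma 3 gives the first claim, with $z=-i\log t+\text{const}$.

The preimage of $\Gamma$ in the cylinder consists of separated translates of $\Sigma$. The connected set $I$ is close to one of them, and adding a period to $z$ gives the second claim. $\square$

### 3.4 The two ends

In this subsection, heights are measured from $y_0$. The height of a point $\tau$ is denoted by $y_\tau$. Let $\mathcal G_I$ and $\mathcal G_\Sigma$ be the Green functions of the complements of $I$ and $\Sigma$ in the sphere. By (5) and the maximum principle,
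$$h(z)\le-T_1+2\int\mathcal G_I(z,\tau)\,d\mu(\tau).\tag{7}$$

We use two standard estimates for the complement of a continuum whose spherical diameter is bounded below, see [Pom92]. The Green function is at most $O(1)$ minus the logarithm of the chordal distance of its arguments. If the pole stays away from the continuum, it is $O(\operatorname{dist}^{1/2})$ near the continuum. The first estimate gives
$$\mathcal G_I(z,\tau)\le O(1)+|y|+\log^+\frac1{|z-\tau|},\tag{8}$$
where $|z-\tau|$ is the distance on the cylinder. The last term is at most $\Psi(y-y_\tau)$, where $\Psi(y)=-\log(1-e^{-|y|})$.

*Areas below horizontal circles.* Call a height $y$ *admissible* if
$$|y|\le\ell n/300\qquad\text{and}\qquad2\int\Psi(y-y_\tau)\,d\mu<T_1/8.$$
Since $e^{\Psi/2}$ is locally integrable, Jensen's inequality for $\mu/n$ shows that the second condition excludes a set of measure $O(e^{-cn})$. By (6)–(8), the circles at admissible heights lie in $\{h<-3T_1/4\}$.

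The same argument applies to the vertical segments $|y|\le\ell n/300$, apart from a set of abscissas of measure $O(e^{-cn})$. The resulting grid is connected and meets $I$. Hence it lies in $U_{3T_1/4}$.

Let $M(y)$ be the $\mu$-measure of the part of the cylinder below height $y$. Along an admissible circle, the loops $\mathbf x$ and $P$ have length $O(n)$ and distance $O(e^{-cn})$. So they are joined by an annulus of area $O(e^{-cn})$.

Modulo integers, the $\Omega$-area of any disc bounded by the loop $P$ is the integral of $d^c\log|X|_*$ over its closed lift $\Theta$. This integral equals $4(y+y_0)/\ell$. Consequently, for admissible $y$,
$$M(y)=4y/\ell+N(y)+O(e^{-cn}),\qquad N(y)\in4y_0/\ell+\mathbb Z.\tag{9}$$
The function $N$ is nondecreasing, since $M$ is and since the admissible heights have only tiny gaps. Let $N_0$ be its value at an admissible height of size $O(e^{-cn})$.

The function $\Psi$ is integrable. By averaging, there is $Y\in[\ell n/600,\ell n/300]$ with
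$$\int\Psi(\pm Y-y_\tau)\,d\mu=O(1)$$
for both signs. The heights $\pm Y$ are then admissible. We put
$$b_-=N_0-N(-Y)\ge0,\qquad b_+=N(Y)-N_0\ge0,\qquad J=\int e^{-|y_\tau|}d\mu .$$

*The Green function on the circle $y=-Y$.* Let $G$ be the Green function for $\Sigma$ with pole at the lower end. There are constants $r_1,r_2$ such that
$$G(\tau)=\begin{cases}r_1-y_\tau+O(e^{y_\tau}),&y_\tau<0,\\ r_2+O(e^{-y_\tau}),&y_\tau\ge0.\end{cases}$$
Comparing boundary values and poles gives
$$G(\tau)+G(2z_0-\tau)=2\log\big|X+\sqrt{X^2-1}\big|,\qquad X=\frac{\sin((\tau-z_0)/2)}{\sin(\theta/4)},$$
with the branch of modulus at least one. Hence $r_1+r_2=-2\log\varrho$.

Let $z$ have height $-Y$. On $\Sigma$, we have $\mathcal G_I(z,\cdot)=O(e^{-cn})$ by Lemma 4. The maximum principle gives $\mathcal G_I(z,\cdot)\le\mathcal G_\Sigma(z,\cdot)+O(e^{-cn})$ everywhere.

Write $t,t'$ for the points $z,\tau$ in the coordinate $e^{-i(z-z_0)}$, whose modulus is $e^y$. The function $\mathcal G_\Sigma+\log|t-t'|-\log^+|t'|$ is harmonic in $t$ near $0$ and bounded there, uniformly in $t'$. Therefore
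$$\mathcal G_\Sigma(z,\tau)=G(\tau)+\log\frac{|t'|}{|t-t'|}+O(e^{-Y})\le G(\tau)-(-Y-y_\tau)_++\Psi(Y+y_\tau)+O(e^{-Y}).$$
Inserting this in (7), we find that $h\le-T_2$ on the circle $y=-Y$, where
$$T_2=T_1-2\int_{-Y}^0M(y)\,dy-2r_1N_0-2r_2(n-N_0)-O(1+J).\tag{10}$$

*Completion of the proof.* We apply Lemma 2 with this circle as $Q$ and with the disc below it as $D$. The period of $v$ along $Q$ is $2\pi$, so $L(T)\ge2\pi(1-O(e^{-T}))$. This gives
$$T_2\le\tfrac\ell4M(-Y)^2+O(1).$$
Up to exponentially small errors, (9) yields
$$M(-Y)=N_0-b_--4Y/\ell\ge0,\qquad\int_{-Y}^0M\le N_0Y-2Y^2/\ell,$$
and hence
$$\tfrac\ell4M(-Y)^2+2\int_{-Y}^0M\le\tfrac\ell4(N_0-b_-)^2+2Yb_-\le\tfrac\ell4N_0^2-b_-\big(\tfrac\ell4N_0-Y\big).$$
The last bracket is nonnegative, up to the same errors. With (10) we arrive at
$$T_1\le\tfrac\ell4N_0^2-b_-\big(\tfrac\ell4N_0-Y\big)+2r_1N_0+2r_2(n-N_0)+O(1+J).\tag{11}$$
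The upper end gives the same inequality with $n-N_0$ and $b_+$ in place of $N_0$ and $b_-$.

We first use only $J\le n$. Then (6) and the two inequalities imply $N_0=n/2+O(1)$, and subsequently $b_\pm=O(1)$. Now (9) shows that $J=O(1)$. Using the better of the two inequalities once more,
$$T_1\le\tfrac\ell4\min(N_0,n-N_0)^2-2n\log\varrho+O(1).$$
Finally, $N_0\in4y_0/\ell+\mathbb Z$ implies $\min(N_0,n-N_0)\le n/2-\delta$. By (2), this proves part 1 of Theorem 1. $\square$

## 4 Construction of the approximating curve

For either value of $j$, we construct a curve on $S$ with error $O(E_j(n))$. Heights are again measured from the real axis.

### 4.1 Outline

The quadric $S$ is swept out by secants of $C$. A point of $S$ is described by the parameter $u$ of a secant and by a coordinate $w$ on it, which vanishes on $C$. We choose $u$ and $w$ as functions on a long piece of the cylinder, with $u$ close to the identity and with $2n$ prescribed zeros of $w$. Folding the two boundary circles turns this piece into a sphere.

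The coordinates degenerate where the secant becomes a tangent. The conditions for a holomorphic extension across these points form a fixed point problem.

### 4.2 Secant coordinates

A real ruling of $S$ cuts out a pencil of divisors of degree two on $C$. Hence there is $p_0$ such that the secants through $P(u)$ and $P(2p_0-u)$ lie on $S$. Here $u$ denotes a point of the normalized parameter plane.

The secant becomes a tangent for $u\in\mathcal P=p_0+\frac12\Lambda$. The set $\mathcal P$ is invariant under $\kappa$. It consists of horizontal *rows* at distance $\ell/2$, each of which is a coset of $\pi\mathbb Z$. Fix $r\in(0,\ell/32]$ such that the closed discs of radius $4r$ about its points are disjoint.

Put $\xi=8\operatorname{Im}p_0/\ell$, and let $\Theta^*(u)$ be a constant multiple of $e^{-i\xi u}\Theta(2p_0-u)$. Then $\|\Theta^*\|\asymp e^{2y^2/\ell}\asymp\|\Theta\|$. We define
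$$\Xi(u,w)=[\Theta(u)-w\,\Theta^*(u)]\in S,\qquad u\notin\mathcal P,$$
and we define $w_p$, for $p\in\mathcal P$, by $\Theta(p)=w_p\Theta^*(p)$.

**Lemma 5** *For a suitable choice of the constant in $\Theta^*$,*
$$\Xi(u+2\pi,e^{2\pi i\xi}w)=\Xi(u,w),\qquad\overline{\Xi(u,w)}=\Xi(\kappa u,\bar w),$$
$$|w_p|\asymp1,\qquad w_{p+\pi}=e^{i\pi\xi}w_p,\qquad w_{\kappa p}=\bar w_p .$$
*For each $p\in\mathcal P$ there are entire vector functions $V_0,V_1$ with $P(p+U)=[V_0(U^2)+UV_1(U^2)]$ and*
$$\Xi(p+U,w_pW)=[V_0(U^2)+aV_1(U^2)],\qquad a=U\,\frac{1+W}{1-W}.\tag{12}$$

*Proof* The first identity follows from (3). So does the formula for $w_{p+\pi}$, since the multipliers in (3) are $\pi$-periodic in $z$. The bound on $w_p$ follows from $\|\Theta^*\|\asymp\|\Theta\|$.

The functions $\overline{\Theta(\kappa u)}$ and $\overline{\Theta^*(\kappa u)}$ are multiples of $\Theta(u)$ and $\Theta^*(u)$ by entire functions without zeros. The quotient of these two factors is bounded, hence constant. Conjugating twice shows that it has modulus one, so it becomes $1$ after rescaling $\Theta^*$. This proves the statements about $\kappa$.

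By (3), $w_p\Theta^*(p+U)=e^{bU}\Theta(p-U)$ for some constant $b$. Put $\Theta_p(U)=e^{-bU/2}\Theta(p+U)$. The left side of (12) is then $[\Theta_p(U)-W\Theta_p(-U)]$, and we split $\Theta_p$ into its even and odd parts. $\square$

In particular, (12) is invariant under $(U,W)\mapsto(-U,1/W)$. For $|U|\le4r$, the vectors $V_0,V_1$ are independent and span a line on $S$. Let $\tilde g$ be a second quadric of the pencil. Since $C$ contains no line,
$$\tilde g(\Theta-w\Theta^*)=w\cdot(\text{unit}),\qquad\tilde g(V_0+aV_1)=(a^2-U^2)\cdot(\text{unit}),\tag{13}$$
where the units are holomorphic functions without zeros, of $u\notin\mathcal P$ and of $U^2$, respectively.

### 4.3 Two linear problems

If $j=1$ and $\delta=\frac12$, we replace $n$ by $n-1$. This makes $\delta=0$ and changes $E_1$ by a constant factor. We choose the sign of $z$ so that $n/2-\delta\equiv4y_0/\ell\pmod 1$. Then
$$a_-=y_0-\tfrac\ell4\big(\tfrac n2-\delta\big),\qquad a_+=a_-+\tfrac{\ell n}4$$
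belong to $\frac\ell4\mathbb Z$.

We shall choose a small $\nu>0$, then a large $k$, and then let $n$ be large. Until the end of Section 4.4, implied constants are independent of $\nu$ and $k$, except in $O_k(\cdot)$. Let $y_\pm$ be the heights of the two rows for which
$$k_-=2+8(y_--a_-)/\ell,\qquad k_+=2+8(a_+-y_+)/\ell$$
lie in $[k,k+4)$. For $j=1$, these rows are exchanged by $\kappa$, and $k_-=k_+$.

Let $\mathcal P^\circ$ be the set of points of $\mathcal P$ strictly between these rows, modulo $2\pi$. The definitions give
$$k_-\equiv\xi,\quad k_+\equiv-\xi\pmod2,\qquad k_-+k_+=2n-2\,\#\mathcal P^\circ.\tag{14}$$
Put $\sigma(z)=\min(y-y_-,y_+-y)$. Let $Z$ be the strip $\sigma>-\ell/8$ with the discs $|z-p|\le r$, $p\in\mathcal P^\circ$, removed. Let $A_p$ be the annulus $r<|z-p|<2r$.

*Principal parts.* Let $F=(F_p)_{p\in\mathcal P^\circ}$ be holomorphic functions on the annuli with $|F_p|\le Be^{-\sigma(p)/2}$. A Cauchy integral with kernel $\frac12\cot\frac{z-\tau}2$ gives a bounded $2\pi$-periodic function $\alpha_p$, holomorphic outside the disc $|z-p|\le r$, such that $\alpha_p-F_p$ extends holomorphically to this disc. It approaches its limits at the two ends at the rate $e^{-|y-y_p|}$.

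We fix the additive constant so that the lower limit vanishes if $y_p>y_0$, the upper limit vanishes if $y_p<y_0$, and the limits are opposite if $y_p=y_0$. Put $\mathcal SF=-\sum\alpha_p$. Then $\mathcal SF+F_p$ extends across the disc about $p$. Since $y_0$ is within $O(1)$ of the middle of the strip, summation of geometric series gives
$$|\mathcal SF|\lesssim Be^{-\sigma/2}\ \text{ on }Z,\qquad|\mathcal SF|\lesssim B\ \text{ outside the discs}.\tag{15}$$

*Reflection.* The second problem concerns the boundary circles.

**Lemma 6** *Let $|\operatorname{Im}q_\pm-y_\pm|\le\ell/16$. Let $\psi_-$ and $\psi_+$ be $2\pi$-periodic, holomorphic and bounded by $B$ for $y<\operatorname{Im}q_-+\ell/4$ and $y>\operatorname{Im}q_+-\ell/4$, respectively, and let them tend to zero at the corresponding ends. There is a unique $2\pi$-periodic holomorphic function $\rho$ on $\{\sigma>-\ell/8\}$ with mean zero such that $\psi_\pm+\rho$ is odd about $q_\pm$. It satisfies $|\rho|\lesssim Be^{-\sigma}$.*

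*Proof* Write $\psi_\pm=\sum_{m\ge1}b_m^\pm e^{\pm im(z-q_\pm)}$, where $|b_m^\pm|\le Be^{-m\ell/4}$, and
$$\rho=\sum_{m\ge1}\big(\rho_m^-e^{im(z-q_-)}+\rho_m^+e^{-im(z-q_+)}\big).$$
The conditions are $\rho_m^\pm+e^{im(q_+-q_-)}\rho_m^\mp=-b_m^\pm$. Since $|e^{i(q_+-q_-)}|\le\frac12$, they have a unique solution, and $|\rho_m^\pm|\le2Be^{-m\ell/4}$. $\square$

By periodicity, $\psi_\pm+\rho$ is also odd about $q_\pm+\pi$.

### 4.4 The fixed point problem

Let $e_1,e_2$ be the end points of $\Sigma$, corresponding to $\mathbf p,\mathbf q$. The *data* consist of two families of holomorphic functions on the annuli and of two points on the line of $\Sigma$, with
$$|F_p|\le\nu e^{-\sigma(p)/2},\qquad|G_p|\le\sqrt\nu\,e^{-\sigma(p)/2},\qquad|d_i-e_i|\le n^{-2}\quad(i=1,2).$$
We require $F_{\kappa p}(\kappa z)=\kappa_0F_p(z)$ and $G_{\kappa p}(\kappa z)=\overline{G_p(z)}$, where $\kappa_0$ is the linear part of $\kappa$. By Montel's theorem, the data form a compact convex set for locally uniform convergence. We transform them in three steps.

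**Step 1.** Let $-\eta_\pm=O(\nu)$ be the limits of $\mathcal SF$ at the two ends. Choose points $p_\pm\in\mathcal P$ at heights $y_\pm$, and put $q_\pm=p_\pm+\eta_\pm$. Apply Lemma 6 to $\psi_\pm=\mathcal SF+\eta_\pm$, and put $u=z+\mathcal SF+\rho$. Then $u-p_\pm$ is odd about $q_\pm$, and
$$|u-z|\lesssim\nu e^{-\sigma/2}\quad\text{on }Z.\tag{16}$$

**Step 2.** We use a list of $2n$ points $d$. It contains $d_1$ and $d_2$ twice each, an unknown point $d_0$ three times, and the $m=2n-7$ points of $\Sigma$ at which
$$T_m\big(\sin((z-z_0)/2)/\sin(\theta/4)\big)=0,$$
where $T_m$ is the Chebyshev polynomial. Put
$$R(z)=b\,e^{ik_-z}\prod_d(1-e^{i(d-z)})\prod_{p\in\mathcal P^\circ}(1-e^{i(p-z)})^{-2}.$$
We determine the constant $b$ and the point $d_0$ by
$$\frac{R\,e^{\mathcal SG}}{w_{p_\pm}\,e^{\mp ik_\pm(z-q_\pm)}}\longrightarrow1\qquad(y\to\pm\infty).\tag{17}$$
By (14), both limits exist, and the conditions do not depend on the choice of $p_\pm$ in their rows. The lower condition determines $b$. The upper one then determines $e^{3id_0}$; the cube root is chosen below.

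Apply Lemma 6 to the logarithms of the two quotients in (17), call the result $\tilde\rho$, and put $w=R\,e^{\mathcal SG+\tilde\rho}$. Then $w(z+2\pi)=e^{2\pi i\xi}w(z)$. Moreover, $w/w_{p_\pm}$ is the exponential of a function which is odd about $q_\pm$. The same holds for $w/w_{p_\pm+\pi}$ about $q_\pm+\pi$.

**Step 3.** On $A_p$ put $\zeta=z-p$, $U=u-p$ and $W=w/w_p$. The new functions are
$$\tilde F_p=\frac{2UW}{1-W},\qquad\tilde G_p=2\log\frac U\zeta-2\log(1-W).$$
Let $\chi$ be a smooth radial cutoff function, equal to $1$ for $|\zeta|\le3r/2$ and to $0$ for $|\zeta|\ge7r/4$. The function which equals $u+\chi F_p$ on $A_p$ and $u$ elsewhere extends smoothly across the discs. We call it $\hat u$, and the new points are
$$\tilde d_i=e_i-(\hat u(d_i)-d_i).$$

**Lemma 7** *For small $\nu$, large $k$ and large $n$, these steps define a continuous map of the set of data into itself.*

*Proof* Each inner row contains two points of $\mathcal P^\circ$. For $z\in Z$, the logarithm of the modulus of the second product in $R$ is therefore
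$$-4\sum_{\text{inner rows}}(y-y_{\rm row})_++O(1)=-\tfrac4\ell(y-y_-)^2+2(y-y_-)+O(1).$$
With the lower condition in (17), this gives
$$\log|R|=-\tfrac4\ell(y-a_-)^2+\sum_d\log|1-e^{i(d-z)}|+O_k(1).\tag{18}$$

Let $\bar y=(a_-+a_+)/2=y_0+\ell\delta/4$. We use the identity
$$\tfrac4\ell(y-a_-)^2=\tfrac4\ell(a_+-y)^2+2n(y-\bar y).\tag{19}$$
The upper condition in (17) equates two linear asymptotes of $\log|R|$. At $y=y_+$ it reads
$$-\tfrac4\ell(y_+-a_-)^2+\sum_d(y_+-y_d)=O_k(1).$$
By (19), $\sum y_d=2n\bar y+O_k(1)$. The Chebyshev points are symmetric about $z_0$, so
$$\operatorname{Im}d_0=y_0+\ell n\delta/6+O_k(1).\tag{20}$$
Since $\delta\le\frac12$, all points $d$ satisfy $\sigma(d)\ge\ell n/25$. Hence the logarithms used in Step 2 exist and are $O(1)$, and $\tilde\rho=O(1)$ on $Z$.

Next we bound $w$ on $A_p$. Suppose first that $\sigma(p)\le\ell n/50$ and that $p$ is near the lower row. The first product in $R$ is then close to $1$, and the second one is $O(1)$. By (17), $|w|\lesssim e^{-k\sigma(p)/2}$.

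Near the upper row, the same argument applies after rewriting each factor in terms of $1-e^{i(z-d)}$ or $1-e^{i(z-p)}$. For $\sigma(p)>\ell n/50$, equations (18) and (19) give
$$\log|w|\le-\tfrac4\ell(y-a_-)^2+2n(y-\bar y)_++O_k(n)\le-cn^2 .$$
Thus $|w|\lesssim e^{-k\sigma(p)/2}$ on all annuli. Together with (16), this yields
$$|\tilde F_p|\lesssim e^{-k\sigma(p)/2},\qquad|\tilde G_p|\lesssim\nu e^{-\sigma(p)/2}+e^{-k\sigma(p)/2}.$$
As $\sigma(p)\ge\ell/2$, the required bounds hold if $\nu$ is small and $k$ is large. By (16) and the maximum principle in the discs, $\hat u-z=O(e^{-cn})$ near $\Sigma$. So $|\tilde d_i-e_i|\le n^{-2}$.

It remains to check the symmetry. The operator $\mathcal S$ and the solution in Lemma 6 are uniquely determined by conditions which respect $\kappa$. Hence $u$ and $\hat u$ commute with $\kappa$.

By Lemma 5, the function $\overline{R(\kappa z)}$ also satisfies (17). It has the same form as $R$, with $\kappa d_0$ in place of $d_0$. Therefore $e^{3i\kappa d_0}=e^{3id_0}$.

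For $j=1$, this forces $\operatorname{Im}d_0=y_0$, and we choose any continuous branch of the cube root on the convex set of data. For $j=2$, it says that $e^{3i(d_0-z_0)}$ is real, and we choose the real cube root. In both cases $\kappa d_0\equiv d_0\pmod{2\pi}$. Hence $w(\kappa z)=\overline{w(z)}$, and the new data are symmetric. All steps are continuous. $\square$

By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex set in a locally convex space has a fixed point. We fix $\nu$, $k$ and such a fixed point.

### 4.5 The resulting curve and its error

*Extension across the discs.* Put $\mathbf x=\Xi(u,w)$. On $A_p$, the fixed point equations give
$$a=U+F_p,\qquad a^2-U^2=\frac{4U^2W}{(1-W)^2}=\frac{4\zeta^2R}{w_p}\,e^{\mathcal SG+G_p+\tilde\rho}.\tag{21}$$
Both expressions extend holomorphically to the disc $|\zeta|<2r$. Hence so does $U^2$, and $|U^2|\le(3r)^2$ by the maximum principle. By (12), $\mathbf x$ extends across the disc. The zeros of $a^2-U^2$ in the disc are exactly the points $d$ which lie in it.

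*Closing up.* Consider the closed strip between the horizontal lines through $q_\pm$. By (16) and Cauchy's estimate, outside the discs $u$ meets $\mathcal P$ only at the points $q\in q_\pm+\pi\mathbb Z$, and $u'(q)\ne0$. At such a point, $U$ is odd and $W$ is the exponential of a nonconstant odd function. Thus $U^2$ is even, and $a$ is even and meromorphic with $a(q)\neq0$, possibly $a(q)=\infty$. So $\mathbf x$ is holomorphic at $q$, and $\mathbf x(q)\notin C$.

By Lemma 5, $\mathbf x$ is invariant under $z\mapsto z+2\pi$ and, near the boundary lines, under $z\mapsto2q_\pm-z$. These identifications turn the strip into a Riemann sphere, with local coordinate $(z-q)^2$ at the four fold points. Hence $\mathbf x$ is a rational curve on $S$. By (13) and (21), $\tilde g(\mathbf x)$ has exactly $2n$ zeros, so the degree is $n$.

The reflection $\kappa$ induces an antiholomorphic involution of the sphere which fixes the arc $[d_1,d_2]$, and $\mathbf x\circ\kappa=\bar{\mathbf x}$. In a suitable coordinate this involution is complex conjugation, the arc is $[0,1]$, and $\mathbf x$ has real coefficients.

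*The error.* The fixed point satisfies $\hat u(d_i)=e_i$. By Cauchy's estimates, the derivative of $\hat u$ along the line of $\Sigma$ is $1+O(e^{-cn})$ near $\Sigma$. So $\hat u$ maps $[d_1,d_2]$ diffeomorphically onto $\Sigma$.

Let $z\in[d_1,d_2]$. Outside the discs $|\zeta|\le3r/2$, the point $\mathbf x(z)$ is within $O(|w|)$ of $P(u)$, and $\hat u-u=O(|w|)$. Inside such a disc, $\hat u=p+a$, and $P(\hat u)=[V_0(a^2)+aV_1(a^2)]$ is within $O(|a^2-U^2|)$ of $\mathbf x(z)$. Only boundedly many discs are involved. By (18) and (21), in both cases
$$\operatorname{dist}\big(\mathbf x(z),P(\hat u(z))\big)\lesssim e^{-\frac4\ell(y-a_-)^2}\prod_d|1-e^{i(d-z)}|.\tag{22}$$
The right side vanishes to second order at $d_1$ and $d_2$, which gives the $G^1$ boundary conditions.

The seven factors belonging to $d_0,d_1,d_2$ are bounded, by (20). The product of the other factors is
$$2\varrho^m\,e^{m(y-y_0)/2}\,\Big|T_m\Big(\frac{\sin((z-z_0)/2)}{\sin(\theta/4)}\Big)\Big|\lesssim\varrho^{2n}e^{n(y-y_0)},$$
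since the argument of $T_m$ is real and of modulus at most $1+O(n^{-2})$. On the other hand,
$$\tfrac4\ell(y-a_-)^2=\tfrac\ell4\big(\tfrac n2-\delta\big)^2+n(y-y_0)+O(1).$$
The terms $n(y-y_0)$ cancel, and (2) shows that (22) is $O(E_j(n))$. In particular, $\mathbf x([0,1])$ lies in affine space, and $\operatorname{err}(\mathbf x)\lesssim E_j(n)$. This proves part 2 of Theorem 1. $\square$

## 5 Conclusion

For a fixed segment of a nonsingular intersection of two quadrics, we determined the least error of rational curves of large degree up to bounded factors. Neither $G^1$ boundary conditions nor confinement to a ruled quadric of the pencil changes this order. The dependence on the position of the segment comes from an integrality condition: the areas at the two ends of the approximating curve are prescribed modulo integers, and the smaller one limits the accuracy.

The constants in Theorem 1 are not explicit, so it gives no numerical bound for low degrees such as the cubics of [JC07]. We also did not require the Bézier weights to be positive. It remains open to find the corresponding law for positive weights and for curves on a sphere, and to decide whether the predictor–corrector iteration reaches curves of the optimal order.
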